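\documentclass{elsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}

\title{On a sharp trade-off between entropic uncertainty and varentropy for reflection-symmetric wave packets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Zozor and Vignat found non-Gaussian wave packets that reach the entropic uncertainty bound, per dimension, as the dimension $n$ grows, and asked which conditions make this possible. We prove a lower bound that limits the effect in the Shannon case, for wave packets that have finite logarithmic moments and are even in each of $k$ coordinates. Let $\Delta$ be the excess of the entropy sum over the bound, and $V$ the variance of the logarithm of the position density. Then $(1+\Delta)(1+V)\ge 1+ck$ with an absolute constant $c>0$. If moreover $V\to\infty$ and $V=o(k)$, then $\Delta\ge(\frac12-o(1))\,k/V$. The constant $\frac12$ is optimal and is attained by Student-r wave packets. In particular, the indicator of a sign-symmetric or permutation-symmetric set, under the same moment condition, misses the bound by at least a constant per dimension. We also show that the Student-r law with $m$ degrees of freedom reaches the Shannon bound asymptotically if and only if $m-n\to\infty$.
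\end{abstract}

\begin{keyword}
Entropic uncertainty relation, varentropy, Student-r distributions, asymptotic minimizers.
\end{keyword}
\end{frontmatter}

\section{Introduction}

A wave packet is a unit vector $\Psi$ of $L^2(\R^n)$. It determines a random vector $X$ with probability density function (pdf) $f=|\Psi|^2$, and a conjugate vector $\widetilde X$ with pdf $|\widehat\Psi|^2$, where $\widehat\Psi(\xi)=(2\pi)^{-n/2}\int\Psi(x)e^{-i\xi^tx}\,dx$. The Bialynicki-Birula \& Mycielski inequality (B.B.M.I.) \cite{Be,BM}, conjectured by Hirschman \cite{Hi}, states that their Shannon entropies have a nonnegative \emph{deficit}
\begin{equation}\label{bbm}
\Delta(\Psi)=H(X)+H(\widetilde X)-n\log(\pi e)\ \ge\ 0 .
\end{equation}
Only Gaussian packets have zero deficit \cite{OP}. However, many sequences are \emph{asymptotic minimizers}, in the sense that $\Delta=o(n)$.

This was observed for Cauchy vectors by Abe and Rajagopal \cite{AR}. Zozor and Vignat \cite{ZV} extended the observation to Student-t vectors and to R\'enyi entropies. From numerical evidence they concluded that it also holds for all Student-r vectors, including the uniform law on the ball. They asked for an analytical treatment of this case and, more generally, for the conditions that a pdf must satisfy to reach the bound.

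Further examples were later found among harmonic and hydrogenic systems \cite{PTD,PTTD}. In the opposite direction, Rudnicki, S\'anchez-Moreno and Dehesa \cite{RSD} improved (\ref{bbm}) in terms of the angular momentum, with no gain for radial packets. Christ \cite{Ch} bounded the deficit in the Hausdorff--Young inequality from below by the squared distance to the Gaussians, for a fixed exponent and dimension. Since a normalized distance is bounded, an estimate of that kind, even with a constant independent of $n$, does not by itself separate $\Delta=o(n)$ from $\Delta\ge cn$.

We show that the deficit is constrained by the \emph{varentropy}
\[
V(\Psi)=\operatorname{Var}\bigl(\log f(X)\bigr)\in[0,\infty].
\]
This quantity is $0$ for uniform laws, $n/2$ for Gaussian laws, and at most $n$ for log-concave laws \cite{BoM,FMW}. Both $\Delta$ and $V$ are unchanged by invertible linear changes of variables.

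Call $\Psi$ \emph{$k$-symmetric} if it is even in each of $x_1,\dots,x_k$ separately. Elliptical packets are $n$-symmetric in suitable coordinates. Packets invariant under permutations are $\lfloor n/2\rfloor$-symmetric in suitable coordinates, being even in the variables $x_{2i-1}-x_{2i}$. For $k$-symmetric packets with finite logarithmic moments we prove
\[
(1+\Delta)(1+V)\ge 1+ck ,
\]
and, when $V\to\infty$ and $V=o(k)$,
\[
\liminf\ \frac{V\Delta}{k}\ \ge\ \frac12 .
\]
No ellipticity, positivity, smoothness or finite variance is assumed. Student-r packets give equality in the second bound. In this range of $V$, therefore, no $n$-symmetric packet approaches the B.B.M.I. bound faster, to leading order, than the Student-r packet with the same varentropy.

The proof follows the pattern of Robertson's uncertainty relation \cite{Ro}. Formally, the commutator of $\log f$ with the generator of dilations has mean of modulus $n$, so a small varentropy forces this generator to fluctuate. We show that these fluctuations, once truncated in each coordinate, are controlled by the deficit. The paper has three parts.
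\begin{itemize}
\item Section \ref{s2} splits the deficit into one-dimensional terms and estimates them.
\item Section \ref{s3} shows that a small deficit makes most conditional laws of a symmetric packet nearly Gaussian, and then proves the two bounds.
\item Section \ref{s4} treats the Student-r and uniform cases. They show that the bounds are sharp, and that the conclusion of \cite{ZV} on Student-r laws fails for the Shannon entropy when $m-n$ is bounded.
\end{itemize}

\section{The deficit of the uncertainty relation}\label{s2}

We call $\varphi\in L^2(\R^n)$ \emph{admissible} if
\[
\int\bigl(|\varphi(x)|^2+|\widehat\varphi(x)|^2\bigr)\log(1+|x|)\,dx<\infty .
\]
Admissible functions form a vector space. For an admissible packet, both entropies are defined and less than $+\infty$. Since (\ref{bbm}) holds whenever the entropy sum is defined \cite[Section 5]{FS}, both are finite.

The letters $c,C$ denote positive absolute constants, $\|\cdot\|$ is the $L^2$ norm, and inner products are linear in the second argument. We use two standard properties of the Kullback--Leibler divergence: $D_{\rm kl}(p\|q)\ge\|\sqrt p-\sqrt q\|^2$, and $D_{\rm kl}(p\|q)\ge\int bp-\log\int e^bq$ for bounded $b$.

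\subsection{Reduction to one dimension}

For an admissible packet $\psi$ on $\R$ and two pdfs $p,\tilde p$ on $\R$, put
\begin{align*}
d(\psi,p,\tilde p)&=-\int|\psi|^2\log p-\int|\widehat\psi|^2\log\tilde p-\log(\pi e)\\
&=\Delta(\psi)+D_{\rm kl}(|\psi|^2\,\|\,p)+D_{\rm kl}(|\widehat\psi|^2\,\|\,\tilde p).
\end{align*}
Let $\Psi$ be an admissible packet on $\R^n$. Fix $j$ and write $z=(x_{<j},\xi_{>j})$. The Fourier transform of $\Psi$ in its last $n-j$ variables can be written $\mu(z)^{1/2}\psi_z(x_j)$, where $\mu$ is a pdf and $\|\psi_z\|=1$. We call this the \emph{mixed representation}. Let $p_z$ be the conditional pdf of $X_j$ given $X_{<j}=x_{<j}$, and $\tilde p_z$ that of $\widetilde X_j$ given $\widetilde X_{>j}=\xi_{>j}$. Set
\[
d_j=\int d(\psi_z,p_z,\tilde p_z)\,\mu(z)\,dz .
\]
The following is the usual tensorization of (\ref{bbm}), with its remainders kept.

\begin{lemma}\label{chain}
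The packet $\psi_z$ is admissible for $\mu$-almost every $z$, each $d_j$ is nonnegative, and $\sum_{j=1}^n d_j=\Delta(\Psi)$.
\end{lemma}

\begin{proof}
By Parseval's relation, $x_{\le j}$ has the law of $X_{\le j}$ under the pdf $\mu(z)|\psi_z(x_j)|^2$. Likewise $\xi_{\ge j}$ has the law of $\widetilde X_{\ge j}$ under $\mu(z)|\widehat\psi_z(\xi_j)|^2$. This gives admissibility, hence $d_j\ge0$, and also
\[
d_j=H(X_j\mid X_{<j})+H(\widetilde X_j\mid\widetilde X_{>j})-\log(\pi e).
\]
The logarithmic moments bound these conditional entropies from above, so the chain rule applies to both sums.
\end{proof}

\subsection{The one-dimensional case}

Let $G(x)=\pi^{-1/4}e^{-x^2/2}$, $D_s\varphi(x)=e^{s/2}\varphi(e^sx)$ and $G_s=D_sG$. Let $h_0=G,h_1,h_2,\dots$ be the orthonormal Hermite functions, and write $\varphi_l=\ip{h_l}{\varphi}$. Then
\begin{equation}\label{gauss}
\widehat{G_s}=G_{-s},\qquad \ip{G_s}{G_t}=\cosh(s-t)^{-1/2},\qquad \partial_sG_s=-\tfrac1{\sqrt2}\,D_sh_2 .
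\end{equation}
For nonnegative $u,v\in L^2(\R)$ and admissible $\varphi$, consider the quadratic form
\[
Q_{u,v}(\varphi)=-2\int|\varphi|^2\log(G+u)-2\int|\widehat\varphi|^2\log(G+v)-\|\varphi\|^2\log(\pi e),
\]
with values in $(-\infty,+\infty]$. For $u=v=0$ it is the harmonic oscillator: $Q_{0,0}(\varphi)=\sum_l2l|\varphi_l|^2$.

\begin{lemma}\label{osc}
For all $M,\eta>0$ there is $\delta>0$ such that, if $\|u\|,\|v\|\le\delta$, then every admissible $\varphi$ satisfies
\[
Q_{u,v}(\varphi)\ge\sum_l\min(2l,M)\,|\varphi_l|^2-\eta\|\varphi\|^2 .
\]
\end{lemma}

\begin{proof}
Let $W=1$ on $[-R,R]$ and $W=e^{3M}$ outside, with $R$ so large that $\int WG^2<e^{\eta/4}$. For small $\delta$, both $\int W(G+u)^2$ and $\int W(G+v)^2$ are at most $e^{\eta/4}$.

The product of the cut-offs to $[-R,R]$ in position and in frequency is a Hilbert--Schmidt operator. Its norm on the orthogonal complement of $h_0,\dots,h_N$ therefore tends to $0$ as $N\to\infty$. For a unit vector $r$ of this complement, let $a$ and $b$ be the norms of $r$ and $\widehat r$ outside $[-R,R]$. The triangle inequality gives $a+b\ge1-o(1)$, so we can fix $N$ such that $a^2+b^2\ge1/3$ for every such $r$. If $r$ is admissible, the positivity of its two divergences from the normalized versions of $W(G+u)^2$ and $W(G+v)^2$ gives
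\[
Q_{u,v}(r)\ge\Delta(r)+3M(a^2+b^2)-\eta/2\ge M-\eta/2 .
\]

Now write $\varphi=g+r$ with $g=\sum_{l\le N}\varphi_lh_l$. Since $\log^2(1+y)\le y$ for $y\ge0$,
\[
\|g\log(1+u/G)\|^2\le\int|g|^2u/G\le C_N\,\delta\,\|g\|^2 ,
\]
and the same holds for $\widehat g$ and $v$. As $g$ and $r$ are orthogonal for $Q_{0,0}$, we obtain
\[
Q_{u,v}(\varphi)\ge Q_{0,0}(g)+Q_{u,v}(r)-C_N'\sqrt\delta\,\|\varphi\|^2 .
\]
It remains to take $\delta$ small.
\end{proof}

\begin{lemma}\label{local}
Let $\psi=(G+\varphi)/\|G+\varphi\|$, where $\varphi$ is admissible and $\varphi_0=\varphi_1=\re\varphi_2=0$. Then, uniformly as $\|\varphi\|\to0$,
\[
\Delta(\psi)\ge4|\varphi_2|^2+2\sum_{l\ge3}|\varphi_l|^2-o(\|\varphi\|^2).
\]
\end{lemma}

\begin{proof}
For $a>0$ and $b\in\mathbb C$, let $\omega(t)=-|a+tb|^2\log|a+tb|^2$. Then
\[
\omega''(t)=-2|b|^2\bigl(1+\log|a+tb|^2\bigr)-4\bigl(\re(\bar b\theta_t)\bigr)^2,\qquad \theta_t=\frac{a+tb}{|a+tb|},
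\]
and $|\theta_t-1|\le2\min(1,|b|/a)$ for $0\le t\le1$. Taylor's formula gives
\begin{align*}
\omega(1)\ge{}&\omega(0)-2a(1+\log a^2)\re b-|b|^2\bigl(1+2\log(a+|b|)\bigr)\\
&-2(\re b)^2-8|b|^2\min(1,|b|/a).
\end{align*}
Integrate this with $(a,b)=(G,\varphi)$ and with $(a,b)=(G,\widehat\varphi)$, and add. The linear terms vanish, because $G(1+\log G^2)$ is a real combination of $h_0$ and $h_2$. With $\varepsilon=\|\varphi\|$, the normalization of $G+\varphi$ contributes $2(1+\varepsilon^2)\log(1+\varepsilon^2)\ge2\varepsilon^2$. Hence
\[
(1+\varepsilon^2)\Delta(\psi)\ge Q_{|\varphi|,|\widehat\varphi|}(\varphi)-2\|\re\varphi\|^2-2\|\re\widehat\varphi\|^2-8J(\varphi)-8J(\widehat\varphi),
\]
where $J(\varphi)=\int|\varphi|^2\min(1,|\varphi|/G)$. With $g=\sum_{l\le18}\varphi_lh_l$,
\[
J(\varphi)\le2\|\varphi-g\|^2+2\int|g|^2|\varphi|/G\le2\sum_{l>18}|\varphi_l|^2+C\varepsilon^3,
\]
and $J(\widehat\varphi)$ obeys the same bound. Apply Lemma \ref{osc} with $M=38$. Up to $o(\varepsilon^2)$, the coefficient of $|\varphi_l|^2$ is at least $38-4-32=2$ for $l>18$, and at least $2l-4\ge2$ for $3\le l\le18$. For $l=2$ it is $4$, since $\varphi_2$ and $\widehat\varphi_2=-\varphi_2$ are purely imaginary.
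\end{proof}

Let $\rho(\psi)=1-\sup_\Gamma|\ip\Gamma\psi|^2$, where $\Gamma$ runs over the Gaussian packets $e^{ivx}G_s(x-b)$. The supremum is attained, because $\Gamma$ tends weakly to $0$ as $(b,v,s)\to\infty$.

The next lemma is an auxiliary Shannon counterpart, on the line, of Christ's theorem \cite{Ch}. We include a proof to be self-contained. Passing from a local to a global estimate along a continuous flow is an idea used in \cite{DEFFL}, and the flow used here is Eldan's stochastic localization \cite{El}.

\begin{lemma}\label{stab}
Every admissible packet on $\R$ satisfies $\Delta(\psi)\ge c\rho(\psi)$.
\end{lemma}

\begin{proof}
Translations, modulations, dilations and constant phases change neither side. We may thus assume that $\Gamma=G$ is optimal and that $\ip G\psi>0$. Stationarity in $b,v,s$ then gives the hypotheses of Lemma \ref{local}. Hence there is an absolute $\rho_0>0$ such that $\Delta(\psi)\ge\rho(\psi)$ whenever $\rho(\psi)\le\rho_0$.

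Suppose now that $\rho(\psi)>\rho_0$. Let $X$ have pdf $|\psi|^2$, let $B_t$ be an independent Brownian motion, and put $Y_t=X+B_t/t$. Let $\gamma_t$ be the centered Gaussian pdf of variance $1/t$, and let $\psi_t$ be the packet proportional to $\psi(x)\gamma_t(Y_t-x)^{1/2}$.

The packet $\Phi_t(y,x)=\psi(x)\gamma_t(y-x)^{1/2}$ is a linear image of the product of $\psi$ with a Gaussian packet. Hence $\Delta(\Phi_t)=\Delta(\psi)$, and the term $d_2$ of Lemma \ref{chain} gives $E\Delta(\psi_t)\le\Delta(\psi)$. Given $(Y_s)_{s\le t}$, the variable $X$ has pdf $|\psi_t|^2$, and $\psi_{t+h}$ is obtained from $\psi_t$ by the same construction with time $h$. So $\Delta(\psi_t)$ is a nonnegative supermartingale.

By dominated convergence, $t\mapsto\psi_t$ is continuous in $L^2$ on $(0,\infty)$, and $\psi_t\to\psi$ in probability as $t\to0$. As $t\to\infty$, the continuity of translations in $L^2$ gives
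\[
E\rho(\psi_t)\le\iint|\psi(x)-\psi(y)|^2\gamma_t(y-x)\,dx\,dy\to0 .
\]
Thus, on a suitable compact time interval and with probability greater than $1/2$, the continuous path $\rho(\psi_t)$ crosses $(\rho_0/2,\rho_0)$. On a fine enough finite grid it takes a value in this interval with probability at least $1/2$, and at that time $\Delta(\psi_t)\ge\rho_0/2$. The maximal inequality for nonnegative supermartingales gives $\Delta(\psi)\ge\rho_0/4$.
\end{proof}

For a pdf $p$ on $\R$, let $s(p)$ be the smallest maximizer of $s\mapsto\ip{\sqrt p}{G_s}$. To a pair $p,\tilde p$ we attach
\[
s=s(p),\qquad\tilde s=-s(\tilde p),\qquad\alpha=\|\sqrt p-G_s\|,\qquad\tilde\alpha=\|\sqrt{\tilde p}-G_{-\tilde s}\| .
\]
So $G_s$ and $G_{\tilde s}$ are two guesses for $\psi$, one made from $p$ and the other from $\tilde p$.

\begin{lemma}\label{even}
Let $\psi$ be an even admissible packet on $\R$, and let $d=d(\psi,p,\tilde p)$.
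\begin{enumerate}
\item[(i)] Each of $1-|\ip{G_s}\psi|^2$, $1-|\ip{G_{\tilde s}}\psi|^2$, $\alpha^2$ and $\tilde\alpha^2$ is at most $Cd$.
\item[(ii)] For every $\eta>0$ there is $\delta>0$, depending only on $\eta$, such that $\max(\alpha,\tilde\alpha,|s-\tilde s|)\le\delta$ implies
\begin{equation}\label{two}
2|\ip{D_sh_2}\psi|^2+2|\ip{D_{\tilde s}h_2}\psi|^2\le(1+\eta)\,d .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By Lemma \ref{stab}, up to a constant phase, $\psi$ is within $C\sqrt d$ of some $\Gamma=e^{ivx}G_a(x-b)$. As $\psi$ is even, $\|\Gamma-\Gamma(-\,\cdot)\|\le C\sqrt d$. With $w=e^{2a}b^2+e^{-2a}v^2$ we have $|\ip\Gamma{\Gamma(-\,\cdot)}|=e^{-w}$ and $|\ip\Gamma{G_a}|=e^{-w/4}$. Therefore $\psi$ is within $C\sqrt d$ of $G_a$, again up to a phase. The two divergences in $d$ now give $\|\sqrt p-G_a\|\le C\sqrt d$ and $\|\sqrt{\tilde p}-G_{-a}\|\le C\sqrt d$. The optimality of $s$ and $\tilde s$ and the triangle inequality yield (i).

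(ii) Suppose that (\ref{two}) fails along a sequence with $\delta\to0$. A simultaneous dilation of $\psi,p,\tilde p$ shifts $s$ and $\tilde s$ by the same amount and preserves both sides. Passing to a subsequence, we have two cases.

\emph{Case 1: $d$ is bounded away from $0$.} Normalize so that $s=0$, and take $u=|\sqrt p-G|$ and $v=|\sqrt{\tilde p}-G|$. Lemma \ref{osc} gives $d\ge Q_{u,v}(\psi)\ge4|\ip{h_2}\psi|^2-o(1)$. The left side of (\ref{two}) equals $4|\ip{h_2}\psi|^2+o(1)$, a contradiction.

\emph{Case 2: $d\to0$.} Normalize so that $a=0$ maximizes $|\ip{G_a}\psi|$ and $\ip G\psi>0$. Then $\psi$ has the form required in Lemma \ref{local}. By (i), $\|\varphi\|$, $s$, $\tilde s$, $\alpha$ and $\tilde\alpha$ are $O(\sqrt d)$. By (\ref{gauss}),
\[
\ip{D_sh_2}\psi=\varphi_2+s/\sqrt2+O(d),
\]
and likewise for $\tilde s$. Since $\varphi_2$ is purely imaginary, the left side of (\ref{two}) is $4|\varphi_2|^2+s^2+\tilde s^2+o(d)$. Lemma \ref{local} gives $\Delta(\psi)\ge4|\varphi_2|^2-o(d)$. We reach a contradiction once we show that
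\begin{equation}\label{kl}
D_{\rm kl}(|\psi|^2\|p)\ge s^2-o(d),\qquad D_{\rm kl}(|\widehat\psi|^2\|\tilde p)\ge\tilde s^2-o(d).
\end{equation}

By the optimality of $s$, the function $\sqrt p-G_s$ is orthogonal to $D_sh_2$. Hence $\ip{h_2}{\sqrt p-G}=-s/\sqrt2+O(d)$. Fix $\varepsilon\in(0,1)$ and a bounded real function $b$ with $\int bG^2=0$ and $\|bG-h_2\|\le\varepsilon$. Then
\begin{align*}
\int b\,(|\psi|^2-p)&=2\ip{bG}{\re\varphi-(\sqrt p-G)}+O_b(d)\\
&=\sqrt2\,s+O(\varepsilon\sqrt d)+O_b(d),
\end{align*}
and the variance of $b$ under $p$ is $1+O(\varepsilon)+o(1)$. The variational bound with the test function $\sqrt2\,s\,b$ gives
\[
D_{\rm kl}(|\psi|^2\|p)\ge2s^2-s^2-O(\varepsilon d)-o(d).
\]
Since $\varepsilon$ is arbitrary, the first half of (\ref{kl}) follows. The second half is the same argument for $\widehat\psi$ and $\tilde p$.
\end{proof}

\section{Lower bounds for symmetric wave packets}\label{s3}

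Throughout this section $\Psi$ is an admissible $k$-symmetric packet on $\R^n$, with $1\le k\le n$. It may be complex valued. We write $\Delta=\Delta(\Psi)$ and $V=V(\Psi)$.

\subsection{Gaussianization of the conditional laws}

For $j\le k$, the packets $\psi_z$ of Lemma \ref{chain} are even. Let $s,\tilde s,\alpha,\tilde\alpha$ be attached to $p_z,\tilde p_z$. Then $s,\alpha$ depend only on $x_{<j}$, and $\tilde s,\tilde\alpha$ only on $\xi_{>j}$.

In the mixed representation, let $P_j$ project the variable $x_j$ onto $G_s$ for each $z$, and let $\widetilde P_j$ project it onto $G_{\tilde s}$. These are orthogonal projections of $L^2(\R^n)$. The operator $P_j$ acts only on the variables $1,\dots,j$, and $\widetilde P_j$ only on the variables $j,\dots,n$. Lemma \ref{even}(i) gives
\begin{equation}\label{proj}
\|\Psi-P_j\Psi\|^2\le Cd_j,\qquad\|\Psi-\widetilde P_j\Psi\|^2\le Cd_j .
\end{equation}

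\begin{theorem}\label{cond}
Let $\Psi$ be an admissible $k$-symmetric packet, and let $f_j$ be the (random) conditional pdf of $X_j$ given all the other components of $X$. Then
\[
\sum_{j=1}^kE\,\inf_s\|\sqrt{f_j}-G_s\|^2\le C\Delta .
\]
\end{theorem}

\begin{proof}
Since $P_j$ does not act on the last $n-j$ variables, the first bound in (\ref{proj}) can be read in the position variables. For a unit vector $\psi$ we have $\||\psi|-G_s\|^2\le2(1-|\ip{G_s}\psi|^2)$. Apply this to the normalized restrictions of $\Psi$ to the lines parallel to the $j$th axis, and sum over $j$ by Lemma \ref{chain}.
\end{proof}

\subsection{The general symmetric case}

Fix $\lambda\in(0,1]$. As a truncated generator of dilations on $L^2(\R)$ we use
\[
\chi=\frac{D_\lambda-D_{-\lambda}}{2i\lambda}.
\]
It is self-adjoint with norm at most $1/\lambda$, and by (\ref{gauss})
\begin{equation}\label{chi}
\ip{G_s}{\chi G_s}=0,\qquad\bigl\|i\chi G_s+\tfrac1{\sqrt2}D_sh_2\bigr\|\le C\lambda .
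\end{equation}
Let $\chi_j$ be $\chi$ acting on $x_j$, and let $T=\chi_1+\dots+\chi_k$. The $\chi_j$ commute with each other, and $P_j\chi_jP_j=\widetilde P_j\chi_j\widetilde P_j=0$.

\begin{lemma}\label{Tbound}
Every $\Phi\in L^2(\R^n)$ satisfies
\[
\lambda\|T\Phi\|\le\sqrt k\,\|\Phi\|+4\sum_{j\le k}\|\Phi-P_j\Phi\| .
\]
In particular, $\lambda\|T\Psi\|\le C\sqrt{k(1+\Delta)}$.
\end{lemma}

\begin{proof}
The operator $R_j=\sum_{j<i\le k}\chi_i$ commutes with $\chi_j$ and $P_j$. With $\Phi^\perp=\Phi-P_j\Phi$, the relation $P_j\chi_jP_j=0$ gives
\[
\ip{R_j\Phi}{\chi_j\Phi}=\ip{R_j\Phi}{\chi_j\Phi^\perp}+\ip{\Phi^\perp}{\chi_jP_jR_j\Phi}.
\]
Put $N=\max_{0\le j\le k}\|R_j\Phi\|$. Then
\[
\|R_{j-1}\Phi\|^2\le\|R_j\Phi\|^2+\lambda^{-2}\|\Phi\|^2+4\lambda^{-1}N\|\Phi-P_j\Phi\|.
\]
Summing gives $N^2\le k\lambda^{-2}\|\Phi\|^2+4\lambda^{-1}N\sum_j\|\Phi-P_j\Phi\|$. This implies the first claim, since $R_0=T$. The second follows from (\ref{proj}) and $\sum_{j\le k}\sqrt{d_j}\le\sqrt{k\Delta}$.
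\end{proof}

Let $A=-\log f$. Products such as $F(A)\Psi$ are taken to be $0$ where $\Psi=0$. The next lemma is the commutation relation between $A$ and $T$. It requires no regularity of $\Psi$.

\begin{lemma}\label{comm}
Let $F:\R\to\R$ be Lipschitz with $0\le F'\le1$ and $F(A)\Psi\in L^2$. Let $Z$ be a standard exponential variable independent of $X$. Then
\[
|\ip{F(A)\Psi}{T\Psi}|\ge\frac k2\,EF'\bigl(A(X)+Z\bigr)-C\lambda k-\frac{C\Delta}\lambda .
\]
\end{lemma}

\begin{proof}
Fix $j\le k$. Put $u=\Psi(x)$, and let $w$ be the value of $\Psi$ when $x_j$ is replaced by $e^\lambda x_j$. Let $a=-\log|u|^2$ and $b=-\log|w|^2$. Since $D_{-\lambda}$ is the adjoint of $D_\lambda$,
\begin{equation}\label{c1}
-\re\ip{F(A)\Psi}{i\chi_j\Psi}=\frac{e^{\lambda/2}}{2\lambda}\int\re(\bar uw)\bigl(F(b)-F(a)\bigr)\,dx ,
\end{equation}
where the integrand is $0$ if $uw=0$.

Let $\Theta(r)=\int_0^rF'(-\log t)\,dt$, so that $\Theta(|u|^2)-\Theta(|w|^2)=\int_a^bF'(y)e^{-y}\,dy$. This differs from $|uw|(F(b)-F(a))$ by at most
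\[
\Bigl|\int_a^b\bigl|e^{-y}-e^{-(a+b)/2}\bigr|\,dy\Bigr|=(|u|-|w|)^2 .
\]
Moreover $(|uw|-\re(\bar uw))\,|a-b|\le4|u-w|^2$. For $|a-b|\le2$ this follows from $|uw|-\re(\bar uw)\le|u-w|^2/2$. For $|a-b|>2$ it follows from $(|u|-|w|)^2\ge|uw|(a-b)^2/4$. Altogether,
\[
\re(\bar uw)\bigl(F(b)-F(a)\bigr)\ge\Theta(|u|^2)-\Theta(|w|^2)-5|u-w|^2 .
\]
This remains true when $uw=0$, because $0\le\Theta(r)\le r$.

A change of variables gives
\begin{align*}
\int\bigl(\Theta(|u|^2)-\Theta(|w|^2)\bigr)dx&=(1-e^{-\lambda})\int\Theta(f)\,dx\\
&=(1-e^{-\lambda})\,EF'\bigl(A(X)+Z\bigr).
\end{align*}
By (\ref{proj}),
\[
\|u-w\|\le\lambda/2+\|G-G_\lambda\|+2\|\Psi-P_j\Psi\|\le C\bigl(\lambda+\sqrt{d_j}\bigr).
\]
Insert these in (\ref{c1}), use $e^{\lambda/2}(1-e^{-\lambda})\ge\lambda$, and sum over $j$.
\end{proof}

\begin{theorem}\label{main}
There is an absolute constant $c>0$ such that every admissible $k$-symmetric packet satisfies
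\[
(1+\Delta)(1+V)\ge1+ck .
\]
\end{theorem}

\begin{proof}
We may assume $V<\infty$. Take $F(a)=a-H(X)$, so that $\|F(A)\Psi\|^2=V$. Lemmas \ref{Tbound} and \ref{comm} and the Schwarz inequality give
\[
\frac k2-C\lambda k-\frac{C\Delta}\lambda\le\frac C\lambda\sqrt{kV(1+\Delta)} .
\]
Fix $\lambda$ with $C\lambda\le1/4$. Then either $\Delta\ge ck$ or $V(1+\Delta)\ge ck$. In both cases $\Delta+V(1+\Delta)\ge ck$, which is the claim.
\end{proof}

\subsection{The case of large varentropy: the sharp constant}

\begin{theorem}\label{sharp}
Consider a sequence of admissible $k$-symmetric packets, with $k$ and $n$ varying, along which $V\to\infty$ and $V/k\to0$. Then
\[
\liminf\ \frac{V\Delta}{k}\ \ge\ \frac12 .
\]
\end{theorem}

\begin{proof}
Suppose that $V\Delta/k\to\ell<\infty$ along a subsequence. We must show that $\ell\ge1/2$. We have $\Delta/k\to0$, and Theorem \ref{main} gives $\Delta\to\infty$ and $\ell>0$.

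Fix $\lambda\in(0,1]$ and $K,L\ge1$. The symbols $o(\cdot)$ below refer to the subsequence, with these parameters fixed, while $C$ remains absolute. Write $[t]_L=\max(-L,\min(t,L))$, and put
\[
\sigma=\sqrt{k\Delta},\qquad\Xi=[T/\sigma]_L\Psi .
\]
By Lemma \ref{Tbound}, $\|T\Psi\|\le C\sigma/\lambda$. Step 1 bounds $\|\Xi\|$ from below, and Steps 2 to 4 bound it from above.

\emph{Step 1: the commutation relation.} Take $F(a)=[a-H(X)]_{K\sqrt V}$ and $\Phi=F(A)\Psi$. Then $\|\Phi\|\le\sqrt V$, and Chebyshev's inequality gives
\[
EF'\bigl(A(X)+Z\bigr)\ge1-\frac{V+2}{K^2V}.
\]

The map $u\mapsto F(-\log|u|^2)u$ is Lipschitz on $\mathbb C$ with constant $K\sqrt V+2$. On a line parallel to the $j$th axis, $P_j\Psi$ is a multiple of $G_s$, so that $-\log|P_j\Psi|^2$ is a constant plus $e^{2s}x_j^2$. The image of $P_j\Psi$ under this map is therefore within $\|x^2G\|<1$ of the range of $P_j$. It follows that
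\[
\|\Phi-P_j\Phi\|\le C(K\sqrt V+2)\sqrt{d_j}+1 .
\]
Since $\sigma\sqrt V/k\to\sqrt\ell>0$, Lemma \ref{Tbound} gives $\|T\Phi\|\le C_1\sigma\sqrt V$, with $C_1$ independent of $L$.

As $|t-\sigma[t/\sigma]_L|\le t^2/(L\sigma)$, the spectral theorem yields
\[
|\ip\Phi{T\Psi}|\le\sigma|\ip\Phi\Xi|+\frac{\|T\Phi\|\,\|T\Psi\|}{L\sigma}\le\sigma\sqrt V\Bigl(\|\Xi\|+\frac{C_2}L\Bigr),
\]
with $C_2$ independent of $L$. Divide by $k$ and use Lemma \ref{comm}:
\begin{equation}\label{low}
\frac12\Bigl(1-\frac1{K^2}\Bigr)-C\lambda\le\sqrt\ell\,\Bigl(\limsup\|\Xi\|+\frac{C_2}L\Bigr).
\end{equation}

\emph{Step 2: a random order of the variables.} Put the first $k$ variables in a uniformly random order, leaving the others last, and let $\Av$ denote the average over orders. Lemma \ref{chain} and (\ref{proj}) hold for each order, while $T$ and $\Xi$ do not depend on the order.

There are $(1-o(1))k$ ranks $r$ with $\min(r-1,k-r)\ge k/\sqrt\Delta$. We can therefore fix such a rank so that the variable $j$ of rank $r$ satisfies
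\begin{equation}\label{avd}
\Av d_j\le(1+o(1))\,\Delta/k .
\end{equation}
From now on $z$, $d_j$, $P_j$ and $\widetilde P_j$ refer to this variable in the random order. Let $S_-$ and $S_+$ be the sets of those among the first $k$ variables that precede and follow $j$.

For $S\subset\{1,\dots,k\}$ put $T_S=\frac k{|S|}\sum_{i\in S}\chi_i$. The commuting operators $\chi_i$ have a joint spectral measure in the state $\Psi$, supported in $[-1/\lambda,1/\lambda]^k$. If $S$ is uniform among the sets of a given size at least $k/\sqrt\Delta$, the variance bound for sampling without replacement gives
\begin{equation}\label{sample}
\Av\|(T_S-T)\Psi\|^2\le\frac{k^2}{\lambda^2|S|}=o(\sigma^2).
\end{equation}
Define
\[
B=[T_{S_+}/\sigma]_L,\qquad\widetilde B=[T_{S_-}/\sigma]_L .
\]
Both operators have norm at most $L$ and commute with $\chi_j$. In addition, $B$ commutes with $P_j$ and with functions of $x_{<j}$, while $\widetilde B$ commutes with $\widetilde P_j$ and with functions of $\xi_{>j}$. By (\ref{sample}),
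\begin{equation}\label{red}
\Av\|B\Psi-\Xi\|^2\to0,\qquad\Av\|\widetilde B\Psi-\Xi\|^2\to0 .
\end{equation}
Given $S_+$, the index $j$ is uniform on $S_+^c=\{1,\dots,k\}\setminus S_+$. By (\ref{sample}) and (\ref{red}),
\begin{equation}\label{one}
k\Av\ip{B\Psi}{\chi_j\Psi}=\Av\ip{B\Psi}{T_{S_+^c}\Psi}=\ip\Xi{T\Psi}+o(\sigma).
\end{equation}
The same holds for $\widetilde B$.

\emph{Step 3: $\Xi$ is concentrated where Lemma \ref{even}(ii) applies.} Fix $\eta>0$ and take $\delta$ from that lemma. Let $\Omega$ be the set of $z$ for which $\max(\alpha,\tilde\alpha,|s-\tilde s|)\le\delta$. Indicators of sets of $z$ act by multiplication in the mixed representation. We claim that
\begin{equation}\label{good}
\Av\|\Xi-1_\Omega\Xi\|^2\to0 .
\end{equation}
The set $\{\alpha>\delta\}$ depends only on $x_{<j}$. By Lemma \ref{even}(i),
\[
\|1_{\{\alpha>\delta\}}B\Psi\|^2\le L^2\|1_{\{\alpha>\delta\}}\Psi\|^2\le CL^2d_j/\delta^2 .
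\]
By (\ref{avd}) and (\ref{red}), this set contributes $o(1)$ to (\ref{good}). The set $\{\tilde\alpha>\delta\}$ is treated in the same way with $\widetilde B$.

Next, $\|\Xi-P_j\Xi\|\le\|\Xi-B\Psi\|+L\|\Psi-P_j\Psi\|$, and similarly for $\widetilde P_j$. Hence $\Av\|\Xi-P_j\widetilde P_j\Xi\|^2\to0$. On the set $U=\{|s-\tilde s|>\delta\}$, the operator $P_j\widetilde P_j$ has norm at most $(\cosh\delta)^{-1/2}<1$ by (\ref{gauss}). Therefore
\[
\bigl(1-(\cosh\delta)^{-1/2}\bigr)\|1_U\Xi\|\le\|\Xi-P_j\widetilde P_j\Xi\| ,
\]
which completes the proof of (\ref{good}).

\emph{Step 4: the upper bound.} Put $\Psi^\perp=\Psi-P_j\Psi$. The operator $B\chi_j$ is self-adjoint and $P_jB\chi_jP_j=0$, so
\[
\ip{B\Psi}{\chi_j\Psi}=2\re\ip{B\Psi}{P_j\chi_j\Psi^\perp}+\ip{B\Psi^\perp}{\chi_j\Psi^\perp}.
\]
The last term is at most $CLd_j/\lambda$ in modulus, and its average is $o(\sigma/k)$. In the first term we replace $B\Psi$ by $1_\Omega\Xi$. By (\ref{avd}), (\ref{red}), (\ref{good}) and the Schwarz inequality, this also changes the average by $o(\sigma/k)$. Define
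\[
\beta^2=\int_\Omega|\ip{D_sh_2}{\psi_z}|^2\mu(z)\,dz,\qquad\tilde\beta^2=\int_\Omega|\ip{D_{\tilde s}h_2}{\psi_z}|^2\mu(z)\,dz .
\]
By (\ref{chi}) and (\ref{proj}), $\|1_\Omega P_j\chi_j\Psi^\perp\|\le\beta/\sqrt2+C\lambda\sqrt{d_j}$. Thus (\ref{one}) gives
\[
\ip\Xi{T\Psi}\le k\|\Xi\|\Av\bigl(\sqrt2\,\beta+C\lambda\sqrt{d_j}\bigr)+o(\sigma).
\]
Using $\widetilde B$ and $\widetilde P_j$, we obtain the same bound with $\tilde\beta$ in place of $\beta$. Take the mean of the two bounds. By Lemma \ref{even}(ii),
\[
\frac{\beta+\tilde\beta}{\sqrt2}\le\bigl(\beta^2+\tilde\beta^2\bigr)^{1/2}\le\Bigl(\frac{1+\eta}2\,d_j\Bigr)^{1/2}.
\]
Also $\ip\Xi{T\Psi}\ge\sigma\|\Xi\|^2$, because $t[t]_L\ge[t]_L^2$. With (\ref{avd}) we get
\[
\|\Xi\|^2\le\|\Xi\|\Bigl(\sqrt{\tfrac{1+\eta}2}+C\lambda\Bigr)+o(1).
\]
Since $\eta$ is arbitrary, $\limsup\|\Xi\|\le1/\sqrt2+C\lambda$.

Insert this in (\ref{low}). Let $L\to\infty$, and then $K\to\infty$ and $\lambda\to0$. We obtain $1/2\le\sqrt{\ell/2}$, that is, $\ell\ge1/2$.
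\end{proof}

\section{Sharpness of the bounds}\label{s4}

\subsection{The Student-r case}

As in \cite{ZV}, the Student-r packet with $m>n-2$ degrees of freedom is $\Psi=\sqrt f$, where
\[
f(x)\propto(1-|x|^2)_+^{\nu},\qquad\nu=\frac{m-n}2>-1 .
\]
It is $n$-symmetric. It is also admissible, since the pdf of $|\widetilde X|$ is proportional to $r^{-\nu-1}J^2_{(m+n)/4}(r)$ \cite{ZV}, which is $O(r^{-\nu-2})$ for large $r$.

\begin{theorem}\label{student}
Consider Student-r packets with $m=m(n)$, and let $n\to\infty$.
\begin{enumerate}
\item[(i)] $\Delta=o(n)$ if and only if $m-n\to\infty$.
\item[(ii)] If $m-n\to\infty$ and $m-n=o(n)$, then
\[
V\sim\frac{m-n}2,\qquad\Delta\sim\frac n{m-n}.
\]
In particular, the constant $1/2$ in Theorem \ref{sharp} cannot be increased.
\end{enumerate}
\end{theorem}

\begin{proof}
The variable $1-|X|^2$ has the beta law with parameters $\nu+1$ and $n/2$. For $\nu>1$ this gives
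\[
E|X|^2=\frac n{n+2\nu+2},\qquad E|\widetilde X|^2=\nu^2E\frac{|X|^2}{(1-|X|^2)^2}=\frac{n\nu(n+2\nu)}{4(\nu-1)},
\]
where we used $E|\widetilde X|^2=\int|\nabla\Psi|^2$. Since Gaussian laws maximize entropy for a given second moment,
\begin{equation}\label{up}
\Delta\le\frac n2\log\frac{4\,E|X|^2\,E|\widetilde X|^2}{n^2}\le\frac n2\log\frac\nu{\nu-1}.
\end{equation}
So $\Delta=o(n)$ when $\nu\to\infty$.

Conversely, suppose that $\nu\le\nu_0$ along a subsequence. The conditional pdf of $X_j$ given the other components is a dilate of the pdf $q_\nu(t)\propto(1-t^2)_+^\nu$. We claim that $\inf_s\|\sqrt{q_\nu}-G_s\|$ is bounded away from $0$ for $-1<\nu\le\nu_0$. Indeed, if $\|\sqrt{q_\nu}-G_s\|\to0$ along some sequence, then the mass of $G_s^2$ outside $[-1,1]$ tends to $0$. So $s\to\infty$ and $q_\nu$ concentrates at the origin. This is impossible, since $q_\nu$ is supported in $[-1,1]$ and has variance $1/(2\nu+3)$. Theorem \ref{cond} now gives $\Delta\ge c(\nu_0)\,n$ with $c(\nu_0)>0$, which proves (i).

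For (ii), the variance of the logarithm of a beta variable gives
\[
V=\nu^2\sum_{i\ge1}\Bigl(\frac1{(\nu+i)^2}-\frac1{(\nu+n/2+i)^2}\Bigr)\sim\nu .
\]
Theorem \ref{sharp} with $k=n$ gives $\Delta\ge(1-o(1))\,n/(2\nu)$, and (\ref{up}) gives the matching upper bound.
\end{proof}

Of the three Student-r families studied numerically in \cite{ZV}, the one with $m=2n$ reaches the Shannon bound, and those with $m=n$ and $m=n+2$ do not. This does not contradict the curves shown there, which concern R\'enyi entropies with $q\ge2.1$. It is consistent with the slower convergence reported there as $q$ approaches the Shannon value $2$.

\subsection{The uniform case}

The ball cannot be replaced by a better symmetric set. Recall that a set is \emph{unconditional} if it is invariant under changing the sign of any one coordinate.

\begin{theorem}
Let $K\subset\R^n$ have finite positive volume $|K|$, and let $\Psi=1_K/\sqrt{|K|}$ be admissible. If $K$ is unconditional, then $\Delta\ge cn$. If $K$ is invariant under permutations of the coordinates, then $\Delta\ge c\lfloor n/2\rfloor$. For an unconditional convex body, admissibility is automatic and
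\[
cn\le\Delta\le(1+\log2)\,n .
\]
\end{theorem}

\begin{proof}
Since $V=0$, the lower bounds follow from Theorem \ref{main}.

Let $K$ be an unconditional convex body, and let $K_j=K\cap\{x_j=0\}$, which is also the projection of $K$ on this hyperplane. Put $\kappa_j=|K_j|/|K|$, where $|K_j|$ is the $(n-1)$-dimensional volume. The characteristic function of $\widetilde X_j$ at $t$ is the fraction of $K$ that stays in $K$ after a shift by $t$ along the $j$th axis. It is therefore at least $1-\kappa_j|t|$. From
\[
\log(1+\xi^2/b^2)=2\int_0^\infty(1-\cos t\xi)\,e^{-bt}\,\frac{dt}t
\]
we get $E\log(1+\widetilde X_j^2/b^2)\le2\kappa_j/b$, which proves admissibility. Comparison with the Cauchy pdf of scale $b=2\kappa_j$ gives $H(\widetilde X_j)\le\log(2\pi e\kappa_j)$.

Meyer's inequality \cite{Me} for convex bodies states that $\prod_j|K_j|\le(n^n/n!)\,|K|^{n-1}$. Hence
\[
\Delta\le n\log2+\log\Bigl(|K|\prod_j\kappa_j\Bigr)\le n\log2+\log\frac{n^n}{n!}\le(1+\log2)\,n .
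\]
\end{proof}

\section{Concluding remarks and discussion}

For admissible $n$-symmetric packets, we have found two necessary conditions for reaching the Shannon bound asymptotically. The first is that the varentropy must diverge, and Theorems \ref{main} and \ref{sharp} give the best possible rate. Neither restriction on $V$ in Theorem \ref{sharp} can simply be removed, since $V\Delta=0$ both for the cube and for the Gaussian packet.

The second condition is a form of Gaussianization. Zozor and Vignat showed that the marginals of an asymptotic minimizer need not become Gaussian. By Theorem \ref{cond}, the law of a typical component \emph{given all the others} must. This separates two of their examples. A Cauchy vector keeps Cauchy marginals, but its conditional laws are scaled Student-t laws with $n$ degrees of freedom, and it reaches the bound. The uniform law on the ball has nearly Gaussian marginals, but its conditional laws are uniform, and it does not.

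A large varentropy is not sufficient, as independent copies of a fixed non-Gaussian, non-uniform variable show. Nothing is claimed here for R\'enyi entropies. Finally, the symmetry is a hypothesis on $\Psi$ and not only on $f$. It enters through Lemma \ref{even}, where it rules out translations and modulations of the packets $\psi_z$. We do not know whether Theorems \ref{main} and \ref{sharp} hold with $k=n$ for packets without symmetry, and for Theorem \ref{main} we do not know this even for indicators of convex bodies.

\end{document}
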